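\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LT}{\mathcal{L}_2}
\newcommand{\LTE}{\mathcal{L}_{2e}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\bD}{\mathbf{\Delta}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}

\title{An Elementary Proof of the Khong--Su Theorem\\ on Zames--Falb Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper reproves a theorem of Khong and Su about a stable, rational,
single-input-single-output continuous-time plant in feedback with an uncertain
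operator. The operator is causal, bounded and passive, may be nonlinear and
time-varying, and obeys the Zames--Falb shift inequality for
$1/\beta<|\tau|<\beta$. The theorem says that a suitable Zames--Falb multiplier
gives uniform stability for $\beta=\infty$, subject to well-posedness, and that
uniform stability for a finite $\beta$ gives such a multiplier. We obtain the
second assertion from one separating hyperplane in finite dimensions and one
explicit switching operator. The argument yields an equivalence for each finite
$\beta$: a suitable multiplier with kernel supported on the same shifts exists
exactly when the loop is uniformly stable over those operators that keep it
well-posed under every scaling in $[0,1]$. The odd and slope-restricted theorems
of Khong and Su follow in the same way. Necessity for $\beta=\infty$ is not
claimed.
\end{abstract}

\noindent\emph{Key words:} Zames--Falb multipliers, uniform stability, converse
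theorems, nonlinear uncertainty

\section{Introduction}

Absolute stability theory asks when the loop
\begin{equation}\label{eq:loop}
u_1=d_1+\Delta u_2,\qquad u_2=d_2+Gu_1
\end{equation}
is stable for a given linear time-invariant plant $G$ and every $\Delta$ in a
prescribed class. For static monotone $\Delta$, the classical test of O'Shea
\cite{OShea} and Zames and Falb \cite{ZF} asks for a kernel $z\ge0$ with
$\|z\|_1\le1$ whose Fourier transform $Z$ makes
$\RE\{(1-Z(j\omega))G(j\omega)\}$ uniformly negative. It rests on two properties
of such a $\Delta$, passivity and the shift inequality:
\begin{equation}\label{eq:shift}
\int x\,\Delta x\,dt\ge0,\qquad
\int x(t+\tau)(\Delta x)(t)\,dt\le\int x\,\Delta x\,dt .
\end{equation}
The history of the test is surveyed in \cite{CTH}, and \cite{MR} places it in the
theory of integral quadratic constraints (IQCs).

Carrasco conjectured that the test is also necessary; see \cite{CTH}. In discrete
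time, necessity holds if the nonlinearities are replaced by a set of relations
\cite{SSCK}, or if the plant is lifted to $G\otimes I_d$ and vector-valued
nonlinearities of all dimensions are admitted \cite{KS}. The discrete-time
conjecture itself was recently disproved by Kharitenko \cite{Kha}.

In continuous time, Khong and Su \cite{KhongSu} introduced the class $\bD_\beta$
of all causal bounded operators satisfying \eqref{eq:shift} for
$1/\beta<|\tau|<\beta$. Their main result \cite[Theorem~11]{KhongSu} states that
the test is sufficient for uniform stability over $\bD_\infty$, given
well-posedness, and necessary for uniform stability over $\bD_\beta$ when $\beta$
is finite. For necessity, they extend the lossless S-procedure of \cite{MT} to
countably many forms by separation in $\ell_\infty$, and integrate operators
against the resulting finitely additive measure. They also invoke a Schauder
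basis of nonnegative functions \cite{JS} and a characterization of multipliers
\cite{KulSaf}. We know of no other proof of their theorem.

The proof given here needs none of these tools. If there is no multiplier,
separation in $\R^n$ produces a finite sum of sinusoids which, together with the
response of $G$, satisfies \eqref{eq:shift} on average up to a small deficit
$\eta$. We build an operator that sustains this oscillation until time $N$, and
that reverts to the identity shortly after its input leaves the intended
trajectory. A short initial pulse of energy $\eta N+O(1)$ pays for the deficit
and for the switch, so the operator belongs to $\bD_\beta$. Since the oscillation
has energy about $N$, the closed-loop gain is at least of order $\eta^{-1/2}$.

Several ingredients are borrowed. Certificates at finitely many frequencies for
the absence of a multiplier are due to J\"onsson and Laiou \cite{JL}; see also
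\cite{ZCH}. Building a perturbation from sinusoids found by duality appears in
Poolla and Tikku \cite{PT}. Closest to our plan is the discrete-time work of
Kharitenko and Scherer \cite{KS}, who pass from a dual linear program to periodic
signals and a gain bound of the same order for the lifted plant. Khong and Su use
a pulse as a strictly feasible point, and in proving their Theorem~8 they replay
a stored output while the input follows a reference. Paying for active behaviour
out of accumulated energy is familiar from passivity-based control \cite{HR}. Our
sufficiency proof is the homotopy argument of \cite{MR}, written out in full. The
step we add is Lemma~\ref{lem:pulse}, which shows that the pulse and a delayed
return to the identity enforce all the constraints for every input.

After the notation below, Section~\ref{sec:sep} gives the separation step and
Section~\ref{sec:main} proves the theorem. Section~\ref{sec:ext} treats the odd
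and slope-restricted classes, and Section~\ref{sec:con} concludes.

\subsection*{Notation and Preliminaries}

Let $\LT$ (respectively $\LTE$) be the space of real square-integrable
(respectively locally square-integrable) signals that vanish for $t<0$. Inner
products and norms are taken over all of $\R$, and signals that agree almost
everywhere are identified. We write $1_J$ for the indicator of $J$,
$P_Tx=1_{(-\infty,T]}x$ with $P_\infty=I$, and $(S_\tau x)(t)=x(t-\tau)$.
A \emph{trigonometric polynomial} is a finite sum of real sinusoids on $\R$ with
arbitrary frequencies. Its mean value, or constant term, is denoted by
$\av(\cdot)$.

An operator $\Delta$ on $\LTE$ is \emph{causal} if $P_T\Delta P_T=P_T\Delta$ for
all $T$. It is also \emph{bounded} if $\|P_T\Delta x\|\le c\|P_Tx\|$ for some $c$
and all $x,T$; the least such $c$ is its gain $\|\Delta\|$. By causality, it is
enough to check $\|\Delta x\|\le c\|x\|$ on $\LT$. Every proper real-rational
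function acts causally on $\LTE$. Those with all poles in the open left half
plane form $\RH$. Such a $G$ acts as $Gx=G(\infty)x+g*x$, where $g$ is supported
on $[0,\infty)$ and decays exponentially.

\begin{defn}
The loop \eqref{eq:loop}, denoted by $[G,\Delta]$, is \emph{well-posed} if each
$d=(d_1,d_2)\in\LTE^2$ gives a unique solution $u=(u_1,u_2)\in\LTE^2$ and the map
$d\mapsto u$ is causal. It is \emph{stable} if this map is also bounded.
\end{defn}

\begin{defn}
The loop is \emph{uniformly stable} over a class of operators if it is stable for
each member, with a common bound on the gain of $d\mapsto u$.
\end{defn}

For $\beta\in(1,\infty]$, with $1/\infty=0$, put
\[
E_\beta=\{\tau:1/\beta<|\tau|<\beta\},\qquad
\DD_\beta=\{I\}\cup\{I-S_\tau:\tau\in E_\beta\}.
\]
Let $\ZZ_\beta$ be the set of integrable $z\ge0$ that vanish off $E_\beta$ and
have $\|z\|_1\le1$, and write $Z(j\omega)=\int z(\tau)e^{-j\omega\tau}d\tau$.

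The frequency response of $D\in\DD_\beta$ is $1$ or $1-e^{-j\omega\tau}$. Hence
$|D(j\omega)|\le2$ and $\RE D(j\omega)=\kappa|D(j\omega)|^2$, where $\kappa=1$
for $D=I$ and $\kappa=\frac12$ otherwise. For square-integrable $x$ and
trigonometric polynomials $v$, Parseval's identity therefore gives
\begin{equation}\label{eq:square}
\langle Dx,x\rangle=\kappa\|Dx\|^2,\qquad
\av(v\,Dv)=\kappa\av\big((Dv)^2\big).
\end{equation}

\section{A separation lemma}\label{sec:sep}

We first extract finitely many frequencies from the failure of the multiplier
test. The main theorem needs only the case $H=G$.

\begin{lem}\label{lem:sep}
Let $\beta\in(1,\infty)$, and let $H$ be proper and real-rational with no
imaginary poles. Suppose that no $z\in\ZZ_\beta$ satisfies
$\sup_\omega\RE\{(1-Z(j\omega))H(j\omega)\}<0$. Then for every $\eta>0$ there are
distinct $\omega_1,\dots,\omega_m>0$ and weights $\lambda_i\ge0$ with sum $1$
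such that
\begin{equation}\label{eq:dual}
\sum_i\lambda_i\RE\{D(j\omega_i)H(j\omega_i)\}\ge-\eta
\qquad\text{for all }D\in\DD_\beta .
\end{equation}
\end{lem}

\begin{proof}
If $H(\infty)\ge0$, then
$\RE\{D(j\omega)H(j\omega)\}\ge-2|H(j\omega)-H(\infty)|$, so one large frequency
suffices. Assume $H(\infty)<0$. Let $h=\sup_\omega|H(j\omega)|$ and fix
$\delta\in(0,1)$ with $(1+2h)\delta\le\eta$. Choose $\Omega>0$ such that
$|H(j\omega)-H(\infty)|\le\delta|H(\infty)|/4$ for $\omega\ge\Omega$. Whenever
$\|z\|_1\le1-\delta$ and $\omega\ge\Omega$,
\begin{equation}\label{eq:high}
\RE\{(1-Z(j\omega))H(j\omega)\}
\le\delta H(\infty)+2|H(j\omega)-H(\infty)|\le\tfrac12\delta H(\infty)<0 .
\end{equation}

Cut $E_\beta$ into $n$ intervals of positive length at most $\delta/\Omega$. Let
$z_l$ be constant on the $l$th interval and zero elsewhere, with integral
$1-\delta$, and let $z_0=0$. For each $D\in\DD_\beta$ there is an $l$ with
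\begin{equation}\label{eq:net}
|D(j\omega)-(1-Z_l(j\omega))|\le2\delta\qquad(0\le\omega\le\Omega):
\end{equation}
take $l=0$ for $D=I$, and the interval containing $\tau$ for $D=I-S_\tau$. Let
$K\subset\R^{n+1}$ be the convex hull of the curve
\[
c(\omega)=\big(\RE\{(1-Z_l(j\omega))H(j\omega)\}\big)_{l=0}^n,
\qquad 0<\omega\le\Omega .
\]

Suppose that $K$ misses the orthant $Q=(-\delta,\infty)^{n+1}$. Then some
$\nu\ne0$ satisfies $\nu\cdot c(\omega)\le\nu\cdot q$ for all $q\in Q$ and
$\omega\in(0,\Omega]$. This forces $\nu_l\ge0$ for all $l$. After scaling to
$\sum_l\nu_l=1$, it gives $\nu\cdot c(\omega)\le-\delta$. Thus
$z=\sum_l\nu_lz_l\in\ZZ_\beta$ satisfies $\RE\{(1-Z)H\}\le-\delta$ on
$(0,\Omega]$, and it satisfies \eqref{eq:high} beyond. Since $\RE\{(1-Z)H\}$ is
even and continuous in $\omega$, this contradicts the hypothesis.

So some convex combination $\sum_i\lambda_ic(\omega_i)$ lies in $Q$. By
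\eqref{eq:net}, the sum in \eqref{eq:dual} is at least
$-\delta-2h\delta\ge-\eta$.
\end{proof}

\section{Robust stability against dynamic uncertainty}\label{sec:main}

In the notation above, the class $\bD_\beta$ of \cite{KhongSu} consists of the
causal bounded operators with
\[
\langle Dx,\Delta x\rangle\ge0\qquad\text{for all }D\in\DD_\beta,\ x\in\LT .
\]
Its members need not be time-invariant or continuous. Let $\bD_\beta(G)$ be the
set of $\Delta\in\bD_\beta$ for which $[G,\theta\Delta]$ is well-posed for all
$\theta\in[0,1]$. This is the usual well-posedness requirement of IQC theory
\cite{MR}.

\subsection{Switching to the identity}

In the next lemma, $\xi$ is the intended input, $r$ is a stored correction to the
output, and the actual input $x$ is arbitrary after time $\sigma$.

\begin{lem}\label{lem:pulse}
Let $\beta\in(1,\infty)$ and $\eta>0$. Let $v,w$ be trigonometric polynomials
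with $\av(w\,Dv)\ge-\eta$ for all $D\in\DD_\beta$. Then there is $C\ge0$ with the
following property. Given $N>4\beta$, let $J=[4\beta,N]$, let $p$ be supported in
$[0,1/\beta]$ with $\|p\|^2=\eta N+C$, and put
\[
\xi=p+1_Jv,\qquad r=1_J(w-v).
\]
If $x\in\LT$ and $\sigma\in[0,\infty]$ satisfy $P_\sigma x=P_\sigma\xi$, then
\[
\langle Dx,\;x+P_{\sigma+\beta}r\rangle\ge0\qquad\text{for all }D\in\DD_\beta .
\]
\end{lem}

\begin{proof}
Write $\rho=P_{\sigma+\beta}r$. By \eqref{eq:square}, the inner product equals
$\int_\R f$, where
\begin{equation}\label{eq:f}
f=\kappa(Dx)^2+\rho\,Dx\ \ge\ -\tfrac12\rho^2 .
\end{equation}
If $\sigma\le3\beta$, then $\rho=0$ and we are done. Otherwise let
$T=\min\{\sigma,N\}$ and split $\R$ into three sets. Note that $(Dx)(t)$ involves
$x$ only on $[t-\beta,t+\beta]$.

(a) On $(-\infty,2\beta]$ we have $\rho=0$ and $Dx=Dp$, and this set contains the
support of $Dp$. It contributes $\kappa\|Dp\|^2=\langle Dp,p\rangle=\|p\|^2$,
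because $p$ and $S_\tau p$ have disjoint supports for $|\tau|>1/\beta$.

(b) On the possibly empty interval $[5\beta,T-\beta]$, $f$ agrees with the
trigonometric polynomial $\kappa(Dv)^2+(w-v)Dv$. By \eqref{eq:square}, its mean
is $\av(w\,Dv)\ge-\eta$. Its frequencies lie in a finite set independent of $D$,
and its coefficients are bounded independently of $D$. The integral of its
nonconstant part over any interval is therefore bounded in modulus by some $C_0$
depending only on $v$ and $w$. This set contributes at least $-\eta N-C_0$.

(c) On the rest of $\R$, $\rho$ vanishes outside
$[4\beta,5\beta]\cup[T-\beta,T+\beta]$. By \eqref{eq:f}, the contribution is at
least $-C_1$, where $C_1=\frac32\beta\sup|w-v|^2$.

With $C=C_0+C_1$, the three contributions have a nonnegative sum.
\end{proof}

\subsection{Necessity and sufficiency}

\begin{thm}\label{thm:main}
Let $G\in\RH$ and $\beta\in(1,\infty]$. The loop is uniformly stable over
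$\bD_\beta(G)$ if
\begin{equation}\label{eq:ZF}
\exists\,z\in\ZZ_\beta,\ \epsilon>0:\qquad
\RE\{(1-Z(j\omega))G(j\omega)\}\le-\epsilon\quad\text{for all }\omega\in\R .
\end{equation}
If $\beta<\infty$, the converse also holds.
\end{thm}

\begin{proof}
``$\Leftarrow$'' Let $\Delta\in\bD_\beta(G)$ and $\theta\in[0,1]$. The operator
\[
M=(1-\|z\|_1)I+\int z(\tau)(I-S_\tau)\,d\tau
\]
has frequency response $1-Z$ and norm at most $2$. It is an average of members of
$\DD_\beta$, so $\langle Mx,\theta\Delta x\rangle\ge0$ on $\LT$. If $u,d\in\LT^2$
satisfy the equations of $[G,\theta\Delta]$, then \eqref{eq:ZF} gives
\[
0\le\langle M(Gu_1+d_2),\,u_1-d_1\rangle
\le-\epsilon\|u_1\|^2+2(1+\|G\|)\|u_1\|\|d\|+2\|d\|^2 .
\]
Together with $u_2=d_2+Gu_1$, this yields $\|u\|\le\gamma\|d\|$, where $\gamma$
depends only on $\epsilon$ and $\|G\|$. Hence $[G,\theta\Delta]$ has gain at most
$\gamma$ whenever it is stable.

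Suppose it is stable, and let $\theta'\in[0,1]$ satisfy
$\gamma|\theta'-\theta|\|\Delta\|\le\frac12$. The solution of $[G,\theta'\Delta]$
with input $d$ also solves $[G,\theta\Delta]$ with input
$(d_1+(\theta'-\theta)\Delta u_2,\,d_2)$. Therefore
$\|P_Tu\|\le\gamma\|P_Td\|+\frac12\|P_Tu\|$ for all finite $T$, and
$[G,\theta'\Delta]$ is stable. Finitely many such steps lead from the stable loop
$[G,0]$ to $[G,\Delta]$.

\medskip
``$\Rightarrow$'' Let $\beta<\infty$, let $\gamma$ bound the closed-loop gain
over $\bD_\beta(G)$, and suppose that \eqref{eq:ZF} fails. Fix $\eta>0$ with
$2\eta\gamma^2<1$. Take $\omega_i,\lambda_i$ from Lemma~\ref{lem:sep} with $H=G$,
and set
\begin{equation}\label{eq:vw}
w(t)=\sum_i\sqrt{2\lambda_i}\cos\omega_it,\qquad
v(t)=\sum_i\sqrt{2\lambda_i}\RE\{G(j\omega_i)e^{j\omega_it}\}.
\end{equation}
Then $\av(w^2)=1$, and $\av(w\,Dv)$ is the sum in \eqref{eq:dual}. So
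Lemma~\ref{lem:pulse} applies. For $N>4\beta$, take $J,p,\xi,r$ from that lemma.

\smallskip
\emph{The operator.} For $x\in\LTE$ define
\begin{equation}\label{eq:switch}
\sigma(x)=\sup\{t\ge0:P_tx=P_t\xi\},\qquad
Fx=P_{\sigma(x)+\beta}\,r,\qquad \Delta x=x+Fx .
\end{equation}
For $t\ge0$, the signal $P_{t+\beta}Fx=P_{\min\{\sigma(x),t\}+\beta}\,r$ depends
only on $P_tx$, so $\Delta$ is causal. If $x\in\LT$ and $Fx\ne0$, then
$\sigma(x)>3\beta$, so $\|x\|\ge\|p\|>0$ and $\|Fx\|\le(\|r\|/\|p\|)\|x\|$. Thus
$\Delta$ is bounded. Lemma~\ref{lem:pulse} with $\sigma=\sigma(x)$ now gives
$\Delta\in\bD_\beta$.

\smallskip
\emph{Well-posedness.} We have $G(\infty)\le0$. Otherwise the constants
$k\in[0,1/G(\infty))$ would lie in $\bD_\beta(G)$ and give closed-loop gains at
least $(1-kG(\infty))^{-1}$, which is unbounded. Hence $(1-\theta G)^{-1}$ is
proper for $\theta\in[0,1]$, and the equations of $[G,\theta\Delta]$ are
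equivalent to
\[
u_2=(1-\theta G)^{-1}(d_2+Gd_1+\theta GFu_2),\qquad u_1=d_1+\theta\Delta u_2 .
\]
As $P_{t+\beta}Fu_2$ depends only on $P_tu_2$, they can be solved uniquely and
causally on $[0,\beta]$, $[0,2\beta]$, and so on. Thus $\Delta\in\bD_\beta(G)$.

\smallskip
\emph{The gain.} Since $\Delta\xi=p+1_Jw$, the signals $u_1=1_Jw$ and $u_2=\xi$
solve \eqref{eq:loop} with
\[
d_1=-p,\qquad d_2=p+q,\qquad\text{where } q=1_Jv-G(1_Jw).
\]
The transient $q$ is bounded independently of $N$. Indeed, $v=G(\infty)w+g*w$ on
$\R$, so
\[
q=\int_0^\infty g(s)\,(1_J-S_s1_J)\,S_sw\,ds,\qquad
\|q\|\le\sup|w|\int_0^\infty|g(s)|\sqrt{2s}\,ds .
\]
As $N\to\infty$, it follows that $\|u_1\|^2/N\to1$ and $\|d\|^2/N\to2\eta$. But
$\|u_1\|\le\gamma\|d\|$ for every $N$. Hence $1\le2\eta\gamma^2$, a
contradiction.
\end{proof}

\begin{cor}[Theorem 11 of \cite{KhongSu}]\label{cor:KS}
Let $G\in\RH$. If the loop is well-posed for every $\Delta\in\bD_\infty$ and
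\eqref{eq:ZF} holds with $z\in\ZZ_\infty$, then it is uniformly stable over
$\bD_\infty$. If it is uniformly stable over $\bD_\beta$ for some
$\beta\in(1,\infty)$, then \eqref{eq:ZF} holds with $z\in\ZZ_\infty$.
\end{cor}

\begin{proof}
In the first case $\bD_\infty(G)=\bD_\infty$, because $\bD_\infty$ is a cone. In
the second, use $\bD_\beta(G)\subset\bD_\beta$ and $\ZZ_\beta\subset\ZZ_\infty$.
\end{proof}

\begin{rem}
We work with $\bD_\beta(G)$ because well-posedness over all of $\bD_\infty$ is
incompatible with \eqref{eq:ZF}. Read literally, the hypotheses of
Corollary~\ref{cor:KS} thus cannot be met. To see this, note that \eqref{eq:ZF}
forces $c=-G(\infty)>0$. Let $\phi(s)=\sgn s$ for $|s|>1$ and $\phi(s)=0$
otherwise. This static monotone nonlinearity lies in $\bD_\infty$ \cite{ZF}. For
$d_1=0$ and $d_2=1+c/2$, the loop requires
\[
u_2+c\,\phi(u_2)=1+c/2+g*\phi(u_2).
\]
For small $t>0$ the right side lies in $(1,1+c)$, while the left side never does.
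Our proof makes no use of this degeneracy, and Theorem~\ref{thm:main} is free of
it: for example, both of its conditions hold for $G=-1$.
\end{rem}

\begin{rem}
The proof of \cite[Theorem~8]{KhongSu} applies the stability bound to signal
pairs that satisfy the constraints. Such a pair need not come from a member of
$\bD_\beta$. For a nonzero $p$ supported in $[0,1/\beta]$ and $L>2\beta$, the
pair $x=p+2S_Lp$, $y=-p+2S_Lp$ has $\langle Dx,y\rangle=3\|p\|^2$ for all
$D\in\DD_\beta$. Yet a causal $\Delta$ with $\Delta x=y$ has
$\langle p,\Delta p\rangle<0$. The passage from signals to operators therefore
needs an argument, which Lemma~\ref{lem:pulse} and \eqref{eq:switch} provide for
the signals used here.
\end{rem}

\section{Extensions to odd and slope-restricted uncertainty}\label{sec:ext}

The same two lemmas prove the companion theorems of \cite{KhongSu}. By the
\emph{odd case} we mean that the operators $I+S_\tau$, $\tau\in E_\beta$, are
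added to $\DD_\beta$ and the condition $z\ge0$ is dropped from $\ZZ_\beta$.

Fix $0\le a<b\le\infty$. For a pair of signals $(x,y)$ write
$\tilde x=x-b^{-1}y$ and $\tilde y=y-ax$. Let $\bD^{[a,b]}_\beta$ consist of the
causal bounded $\Delta$ such that $\langle D\tilde x,\tilde y\rangle\ge0$
whenever $D\in\DD_\beta$, $x\in\LT$ and $y=\Delta x$. Put
$\Delta_\theta=a+\theta(\Delta-a)$, and let $\bD^{[a,b]}_\beta(G)$ be the
subclass for which $[G,\Delta_\theta]$ is well-posed for all $\theta\in[0,1]$.
Finally, set
\[
H(s)=(G(s)-b^{-1})(1-aG(-s)).
\]

\begin{thm}\label{thm:slope}
Let $G\in\RH$ and $\beta\in(1,\infty]$, and suppose that $[G,a]$ is stable. In
both the ordinary and the odd case, the loop is uniformly stable over
$\bD^{[a,b]}_\beta(G)$ if \eqref{eq:ZF} holds with $H$ in place of $G$. If
$\beta<\infty$, the converse also holds.
\end{thm}

\begin{proof}
We first record what changes in the odd case. The operators $I+S_\tau$ satisfy
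\eqref{eq:square} with $\kappa=\frac12$, so Lemma~\ref{lem:pulse} holds with the
same proof. In the proof of Lemma~\ref{lem:sep}, add $-z_1,\dots,-z_n$ to the
list of kernels. The multiplier
$M=(1-\|z\|_1)I+\int|z(\tau)|\,(I-\sgn(z(\tau))S_\tau)\,d\tau$ is again an average
of members of $\DD_\beta$. The rest of the proof covers both cases.

``$\Leftarrow$'' Replacing $\Delta$ by $\Delta_\theta$ turns
$\langle D\tilde x,\tilde y\rangle$ into
\[
\theta\langle D\tilde x,\tilde y\rangle
+\theta(1-\theta)b^{-1}\langle D\tilde y,\tilde y\rangle\ge0 .
\]
So $\Delta_\theta\in\bD^{[a,b]}_\beta$, as observed in
\cite[Section~4.1]{KhongSu}. Square-integrable solutions of $[G,\Delta_\theta]$
then satisfy
\begin{align*}
0&\le\big\langle M\big((G-b^{-1})u_1+d_2+b^{-1}d_1\big),\,
(1-aG)u_1-d_1-ad_2\big\rangle\\
&\le-\epsilon\|u_1\|^2+c\big(\|u_1\|\|d\|+\|d\|^2\big),
\end{align*}
where $c$ depends only on $a$, $b$ and $\|G\|$. This gives $\|u\|\le\gamma\|d\|$
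with $\gamma$ independent of $\Delta$ and $\theta$. Continue from $[G,a]$ as in
Theorem~\ref{thm:main}, using steps with
$\gamma|\theta'-\theta|\|\Delta-a\|\le\frac12$.

``$\Rightarrow$'' Let $\gamma$ be a uniform gain bound, suppose that there is no
multiplier, and let $\eta>0$. Apply Lemma~\ref{lem:sep} to $H$ and define $v,w$
by \eqref{eq:vw}. Then $\av(\tilde w\,D\tilde v)$ is the sum in \eqref{eq:dual},
so Lemma~\ref{lem:pulse} applies to $(\tilde v,\tilde w)$ and provides $J$ and
$p$. Put
\[
k=\frac{1+a}{1+b^{-1}}\in(a,b),\qquad \mu=k-a=1-b^{-1}k>0 .
\]
Define $\sigma(x)$ as in \eqref{eq:switch} with the reference input
$p/\mu+1_Jv$, and let
\[
y=\Delta x=kx+P_{\sigma(x)+\beta}\big(1_J(w-kv)\big).
\]
This operator is causal and bounded for the same reasons as before. Up to time
$\sigma(x)$ we have $\tilde x=p+1_J\tilde v$, and at all times
\[
\tilde y-\tilde x=(1+b^{-1})(y-kx)
=P_{\sigma(x)+\beta}\big(1_J(\tilde w-\tilde v)\big).
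\]
Lemma~\ref{lem:pulse} therefore gives $\Delta\in\bD^{[a,b]}_\beta$.

The number $1-k'G(\infty)$ is nonzero at $k'=a$, since $[G,a]$ is stable. If it
vanished at some $k_0\in(a,k]$, the constants in $[a,k_0)$ would lie in
$\bD^{[a,b]}_\beta(G)$ and give unbounded closed-loop gains. So $(1-k'G)^{-1}$ is
proper for all $k'\in[a,k]$. Solving in steps of length $\beta$ as before shows
that $\Delta\in\bD^{[a,b]}_\beta(G)$.

Finally, $u=(1_Jw,\ p/\mu+1_Jv)$ solves \eqref{eq:loop} with
$d=(-kp/\mu,\ p/\mu+q)$, where $q=1_Jv-G(1_Jw)$. Letting $N\to\infty$ gives
$\mu^2\le(1+k^2)\gamma^2\eta$, which is false for small $\eta$.
\end{proof}

\begin{rem}
The slope-restricted classes of \cite{KhongSu} require $\langle x,y\rangle\ge0$
in place of our constraint $\langle\tilde x,\tilde y\rangle\ge0$. Ours implies
theirs, because
\[
(1+ab^{-1})\langle x,y\rangle
=\langle\tilde x,\tilde y\rangle+a\|x\|^2+b^{-1}\|y\|^2 .
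\]
For $\beta=\infty$, ours follows from the shift inequalities by letting
$\tau\to\infty$. Our classes are thus contained in theirs, with equality at
$\beta=\infty$. As in Corollary~\ref{cor:KS}, Theorem~\ref{thm:slope} implies
both the odd version of their Theorem~11 and the theorem of their Section~4.1.
\end{rem}

\section{Conclusion}\label{sec:con}

The necessity half of the Khong--Su theorem follows from a separating hyperplane
in finite dimensions and the switching operator \eqref{eq:switch}. For each
finite $\beta$, the argument identifies $\ZZ_\beta$ as an exact class of kernels
for uniform stability over $\bD_\beta(G)$. The cost of the switch in
Lemma~\ref{lem:pulse} grows with $\beta$, so the construction does not decide
necessity for $\beta=\infty$. Nor does it address static nonlinearities, since
the operator has memory and varies with time.

\begin{thebibliography}{99}

\bibitem{CTH}
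J.~Carrasco, M.~C. Turner, and W.~P. Heath.
Zames--Falb multipliers for absolute stability: From O'Shea's contribution to
convex searches. \emph{European Journal of Control}, 28:1--19, 2016.

\bibitem{HR}
B.~Hannaford and J.-H. Ryu.
Time-domain passivity control of haptic interfaces.
\emph{IEEE Trans. Robotics and Automation}, 18(1):1--10, 2002.

\bibitem{JS}
W.~B. Johnson and G.~Schechtman.
A Schauder basis for $L_1(0,\infty)$ consisting of non-negative functions.
\emph{Illinois Journal of Mathematics}, 59(2):337--344, 2015.

\bibitem{JL}
U.~J\"onsson and M.~C. Laiou.
Stability analysis of systems with nonlinearities.
In \emph{Proc. 35th IEEE Conf. Decision Control}, pages 2145--2150, 1996.

\bibitem{Kha}
A.~Kharitenko.
Existence of stable Lur'e systems for which the O'Shea--Zames--Falb stability
test fails. arXiv:2607.23599, 2026.

\bibitem{KS}
A.~Kharitenko and C.~W. Scherer.
On the exactness of a stability test for discrete-time Lur'e systems with
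slope-restricted nonlinearities.
\emph{IEEE Trans. Autom. Contr.}, 69(7):4851--4858, 2024. arXiv:2210.14992.

\bibitem{KhongSu}
S.~Z. Khong and L.~Su.
On the necessity and sufficiency of the Zames--Falb multipliers for bounded
operators. arXiv:2009.13571, 2020. Numbering refers to the arXiv text.

\bibitem{KulSaf}
V.~V. Kulkarni and M.~G. Safonov.
All multipliers for repeated monotone nonlinearities.
\emph{IEEE Trans. Autom. Contr.}, 47(7):1209--1212, 2002.

\bibitem{MR}
A.~Megretski and A.~Rantzer.
System analysis via integral quadratic constraints.
\emph{IEEE Trans. Autom. Contr.}, 42(6):819--830, 1997.

\bibitem{MT}
A.~Megretski and S.~Treil.
Power distribution inequalities in optimization and robustness of uncertain
systems. \emph{J. Math. Syst., Estimat. Control}, 3(3):301--319, 1993.

\bibitem{OShea}
R.~O'Shea.
An improved frequency time domain stability criterion for autonomous continuous
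systems. \emph{IEEE Trans. Autom. Contr.}, 12(6):725--731, 1967.

\bibitem{PT}
K.~Poolla and A.~Tikku.
Robust performance against time-varying structured perturbations.
\emph{IEEE Trans. Autom. Contr.}, 40(9):1589--1602, 1995.

\bibitem{SSCK}
L.~Su, P.~Seiler, J.~Carrasco, and S.~Z. Khong.
On the necessity and sufficiency of discrete-time O'Shea--Zames--Falb
multipliers. \emph{Automatica}, 150:110872, 2023. arXiv:2112.07456.

\bibitem{ZF}
G.~Zames and P.~L. Falb.
Stability conditions for systems with monotone and slope-restricted
nonlinearities. \emph{SIAM Journal on Control}, 6(1):89--108, 1968.

\bibitem{ZCH}
J.~Zhang, J.~Carrasco, and W.~P. Heath.
Duality bounds for discrete-time Zames--Falb multipliers.
\emph{IEEE Trans. Autom. Contr.}, 67(7):3521--3528, 2022.

\end{thebibliography}

\end{document}
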